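\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rd}{{\mathbb{R}^d}}
\newcommand{\Act}{\mathcal{Z}}
\newcommand{\Usm}{\mathfrak{V}_{\mathsf{sm}}}
\newcommand{\Ag}{\mathcal{A}}
\newcommand{\tL}{\widetilde{\mathcal{L}}}
\newcommand{\tI}{\widetilde{\mathcal{I}}}
\newcommand{\rc}{\mathscr{R}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\eom}{\mathcal{G}}
\newcommand{\Lyap}{\mathscr{V}}
\newcommand{\Sob}{\mathscr{W}}
\newcommand{\Sobl}{\mathscr{W}_{\mathrm{loc}}}
\newcommand{\Ind}{\mathbf{1}}
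\newcommand{\D}{\mathrm{d}}
\newcommand{\df}{\coloneqq}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A short derivation of the ergodic HJB equation\\
for a class of jump diffusions with finite L\'evy measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the main theorem of Arapostathis, Caffarelli, Pang,
and Zheng on the ergodic control of nondegenerate jump diffusions in $\Rd$ with
controlled drift and a finite, possibly singular, L\'evy measure.
The hypotheses are theirs: a near-monotone running cost, a non-explosion condition,
and a Foster--Lyapunov inequality for one control.
The theorem says that the relative discounted value functions converge to a solution
of the ergodic Hamilton--Jacobi--Bellman equation at the optimal value, that this
solution is unique up to a constant among those bounded from below, and that no such
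solution exists at a smaller value.
The proof uses no Harnack inequality and no linear programming duality.
It rests on maximum principles and $L^p$ theory for local elliptic operators.
Under the same hypotheses, it also shows that every minimizing selector is stable.
\end{abstract}

\section{Introduction}\label{S1}

The ergodic control problem for jump diffusions in $\Rd$ was treated in \cite{MR}
under a stability condition imposed on all controls.
Arapostathis, Caffarelli, Pang, and Zheng \cite{ACPZ}, motivated by queueing networks
with service interruptions, assumed instead that the running cost is near-monotone,
and allowed the L\'evy measure to be singular.
Their method was extended to other running costs in \cite{APZ}.
The operators in \cite{ACPZ} are
\begin{multline}\label{E-Ag}
\Ag_z u(x) \df a^{ij}(x)\partial_{ij}u(x) + b^i(x,z)\partial_i u(x)\\
+\int_\Rd\bigl(u(x+y)-u(x)-\Ind_{\{\abs{y}\le1\}}\langle y,\nabla u(x)\rangle\bigr)
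\,\nu_x(\D y)\,,
\end{multline}
where $d\ge2$, the control $z$ ranges over a compact metric space $\Act$, and $\nu_x$
is a Borel kernel of finite measures.
We keep their conditions on the coefficients.

\begin{assumption}\label{A1.1}
The matrix $a$ is locally Lipschitz, symmetric, and positive definite, and $b$ is
continuous. The total mass $\bm\nu(x)\df\nu_x(\Rd)$ is locally bounded, and
$\sup_{x\in\Rd}\nu_x(K-x)<\infty$ for each compact $K\subset\Rd$.
\end{assumption}

The main result of that paper, \cite[Theorem~3.3]{ACPZ}, obtains the ergodic
Hamilton--Jacobi--Bellman (HJB) equation as the limit of the discounted equations,
identifies its constant with the optimal value $\varrho_*$, and proves uniqueness
among normalized solutions that are bounded from below.
Besides near-monotonicity, it assumes non-explosion and a Foster--Lyapunov inequality
for one control; these are (H1) and (H2) in Section~\ref{S3}.
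We reprove the whole theorem as Theorem~\ref{T-main}, together with all the facts
about the discounted equation that it needs.

The central difficulty is to bound the oscillation of the discounted value functions,
because $\Ag$ does not have the Harnack property \cite[Example~1.2]{ACPZ}.
In \cite{ACPZ} the bound comes from the local maximum principle, the weak Harnack
inequality, two nested case distinctions, and two auxiliary Dirichlet problems,
each with its own Harnack inequality.
Here we divide by one plus the oscillation and pass to the limit once.
If the oscillation were unbounded, the limit would violate the strong maximum principle.
So the compactness step which produces the solution also produces the bound.
A second difficulty is to show that the limiting constant is not less than $\varrho_*$.
This amounts to the absence of a duality gap, for which \cite{ACPZ} appeals to
infinite dimensional linear programming.
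We construct the required invariant measure directly, from a Markov operator
on a closed ball.

The individual devices have precedents.
Normalization followed by the strong maximum principle is familiar from periodic
ergodic problems \cite{AL,BCCI}.
The closest work on $\Rd$ that we know of is by Biswas and Khan \cite{BK}, who also
avoid Harnack estimates by means of a Lyapunov barrier and compactness.
They require an inf-compact Lyapunov function common to all controls, so their
results do not cover the present setting.
Lemma~\ref{L-min}\,(c) is a nonlocal version of the weak maximum principle at infinity
of Pigola, Rigoli, and Setti \cite{PRS}.
The construction of the invariant measure adapts Has'minski\u{\i}'s embedded chain
\cite{Has} and Neveu's killed potential operators \cite{Nev}.
From \cite{ACPZ} we take the splitting of the operator, the convex truncation and
the barrier in Theorem~\ref{T-disc}, and the factor $1+\delta$ in the uniqueness
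argument. No result of these papers is used in the proofs.

In the rest of this section we fix notation and list the textbook results on which
we rely. Section~\ref{S2} defines the control problem.
Section~\ref{S3} contains the main theorem and its proof, and
Section~\ref{S4} comments on the hypotheses.

\subsection{Notation}\label{S1.1}

We write $B_R$ for the open ball of radius $R$ about the origin,
$s^\pm\df\max\{\pm s,0\}$, $s\wedge t\df\min\{s,t\}$, and $\mu(g)\df\int g\,\D\mu$.
Repeated indices are summed.
The spaces $\Cc^k$, $\Cc^k_c$, $\Cc^{1,r}$, $L^p$, and the Sobolev spaces $\Sob^{k,p}$
are the usual ones, and $p$ is always finite.
A function in $\Sobl^{2,d}$ is identified with its continuous representative.
Differential equations and inequalities hold almost everywhere.

\subsection{Results from the local theory}\label{S1.2}

Let $L=a^{ij}\partial_{ij}+\beta^i\partial_i-q$ in an open ball $D$, where $\beta$ and
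$q\ge0$ are bounded and measurable.
The constants below depend only on $d$, $a$, $p$, the balls involved, and a bound for
$\abs\beta+q$.
\begin{itemize}
\item[(E1)]
If $u\in\Sobl^{2,d}(D)\cap\Cc(\bar D)$ and $Lu\ge f$, then
$\sup_D u\le\sup_{\partial D}u^++C\norm{f}_{L^d(D)}$ \cite[Theorem~9.1]{GT}.
\item[(E2)]
If $u\in\Sobl^{2,d}(D)$ is nonnegative, vanishes at a point of $D$, and satisfies
$Lu\le0$, then $u\equiv0$ \cite[Theorem~9.6]{GT}.
\item[(E3)]
If $u\in\Sob^{2,p}(D)$, $p>1$, and $D'\Subset D$, then
$\norm{u}_{\Sob^{2,p}(D')}\le C\bigl(\norm{u}_{L^p(D)}+\norm{Lu}_{L^p(D)}\bigr)$
\cite[Theorem~9.11]{GT}.
\item[(E4)]
For $f\in L^p(D)$, $p\ge d$, the equation $Lu=f$ has a unique solution
$u\in\Sob^{2,p}(D)$ vanishing on $\partial D$, and
$\norm{u}_{\Sob^{2,p}(D)}\le C\norm{f}_{L^p(D)}$.
If $\beta=0$, $q=0$, and $f$ is smooth, then $u\in\Cc^2(D)$
\cite[Theorems~9.1, 9.13, 9.15, and 9.19]{GT}.
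\end{itemize}
We also use the Leray--Schauder theorem \cite[Theorem~11.3]{GT}: a continuous compact
map $T$ of a Banach space into itself has a fixed point if the solutions of
$u=\sigma Tu$, $\sigma\in[0,1]$, form a bounded set.

\section{The convex analytic formulation}\label{S2}

Split the operator as $\Ag_z=\tL_z+\tI$, where
\begin{equation*}
\tL_z u\df a^{ij}\partial_{ij}u+\hat b^i(\cdot,z)\partial_i u-\bm\nu u\,,\qquad
\tI u(x)\df\int_\Rd u(x+y)\,\nu_x(\D y)\,,
\end{equation*}
and $\hat b(x,z)\df b(x,z)-\int_{\abs y\le1}y\,\nu_x(\D y)$.
The local part has locally bounded coefficients.
The nonlocal part preserves order, and is defined, with values in $(-\infty,\infty]$,
on continuous functions that are bounded from below.
By Assumption~\ref{A1.1}, if $f\in\Sob^{2,2d}(\Rd)$ is supported in $B_R$, then
\begin{equation}\label{E-lower}
\abs{\Ag_z f-a^{ij}\partial_{ij}f}\le C_R\norm{f}_{\Cc^1}
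\quad\text{on }\Rd\times\Act\,.
\end{equation}

Let $\rc\colon\Rd\times\Act\to[0,\infty)$ be a continuous running cost.
The set $\Usm$ of (relaxed) stationary Markov controls consists of the Borel
probability kernels $v(\D z\,|\,x)$ from $\Rd$ to $\Act$.
Averaging in $z$ against $v$ defines $\Ag_v$, $\tL_v$, and $\rc_v$.
The expression $\Ag_zu+t\rc(\cdot,z)$, $t\ge0$, is measurable in $x$ and continuous
in $z$, so its minimum over $\Act$ is attained a.e.\ by a Borel map
$v\colon\Rd\to\Act$. We call such a map a \emph{selector}.

\subsection{The ergodic control problem}\label{S2.1}

\begin{definition}\label{D2.1}
The set $\eom$ of \emph{ergodic occupation measures} consists of the probability
measures $\pi$ on $\Rd\times\Act$ for which
\begin{equation}\label{E-eom}
\int\Ag_zf(x)\,\pi(\D x,\D z)=0\qquad\forall\,f\in\Cc_c^2(\Rd)\,.
\end{equation}
The optimal value is $\varrho_*\df\inf_{\pi\in\eom}\pi(\rc)$.
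A control $v\in\Usm$ is \emph{stable} if $\mu(\D x)v(\D z\,|\,x)\in\eom$ for some
probability measure $\mu$.
\end{definition}

\begin{remark}
In \cite{ACPZ}, the identity \eqref{E-eom} is stated for a countable dense family of
compactly supported functions, and is then applied to all of $\Cc_c^\infty(\Rd)$
(see the proofs of Theorem~2.5 and Lemma~3.1 there).
We read the definition in the way it is applied.
By \eqref{E-lower}, the same set $\eom$ results from $\Cc_c^2$, from $\Cc_c^\infty$,
and from any countable subfamily which approximates each $f\in\Cc_c^2$ in the
$\Cc^2$ norm with supports in a ball depending only on $f$.
\end{remark}

As in \cite{ACPZ}, the following near-monotonicity condition is in force throughout.

\begin{assumption}\label{A-nm}
The value $\varrho_*$ is finite, and there are a closed ball $\sB$ and $\epsilon>0$
such that $\rc\ge\varrho_*+2\epsilon$ on $\sB^c\times\Act$.
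\end{assumption}

\subsection{Sobolev test functions}\label{S2.2}

We need \eqref{E-eom} for slightly rougher functions.
The absolute continuity below is of a known type \cite[Theorem~2.1]{BKR}, and we
include the standard duality argument.

\begin{lemma}\label{L-test}
The first marginal $\mu$ of any $\pi\in\eom$ is absolutely continuous, and
\eqref{E-eom} holds for all compactly supported $f\in\Sob^{2,2d}(\Rd)$.
\end{lemma}

\begin{proof}
Fix $\eta\in\Cc_c^\infty(B_{R+1})$ with $\eta=1$ on $B_R$.
For $g\in\Cc_c^\infty(B_R)$, solve $a^{ij}\partial_{ij}u=g$ in $B_{R+1}$ with zero
boundary values. By (E4) and Sobolev embedding, $\eta u\in\Cc_c^2(\Rd)$ and
$\norm{u}_{\Cc^1}\le C\norm{g}_{L^{2d}}$.
Hence $\abs{\Ag_z(\eta u)-g}\le C'\norm{g}_{L^{2d}}$ by \eqref{E-lower}, and
\eqref{E-eom} gives $\abs{\mu(g)}\le C'\norm{g}_{L^{2d}}$.
So on each ball $\mu$ has a density in the dual of $L^{2d}$.
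The second claim follows by mollifying $f$, using H\"older's inequality for the second
order term and \eqref{E-lower} for the others.
\end{proof}

\section{The HJB equations}\label{S3}

The two remaining hypotheses of \cite{ACPZ} are as follows.
\begin{itemize}
\item[\textbf{(H1)}]
If $v\in\Usm$ and $\alpha>0$, then no bounded positive $u\in\Sobl^{2,d}(\Rd)$
satisfies $\Ag_vu=\alpha u$.
\item[\textbf{(H2)}]
For some $\hat v\in\Usm$, some nonnegative $\Lyap\in\Cc^2(\Rd)$, and some
$\kappa_0>0$, we have $\Ag_{\hat v}\Lyap+\rc_{\hat v}\le\kappa_0\Ind_\sB$ on $\Rd$.
\end{itemize}
Using the same ball in (H2) and Assumption~\ref{A-nm} is no restriction, since both
conditions persist when the ball is enlarged.
Under (H2), the function $\tI\Lyap\le\kappa_0-\tL_{\hat v}\Lyap$ is locally bounded.

\subsection{Minimal solutions and the minimum principle}\label{S3.1}

One monotone iteration solves all the auxiliary equations that we need.
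Let $c$ and $g$ be bounded nonnegative Borel functions, let $v\in\Usm$, and let
\begin{equation*}
Fu\df\min_{z\in\Act}\,\bigl[\Ag_zu+\rc(\cdot,z)\bigr]\qquad\text{or}\qquad
Fu\df\Ag_vu+g\,.
\end{equation*}
A \emph{supersolution} of $Fu=cu$ is a nonnegative $W\in\Sobl^{2,d}(\Rd)$ with
$FW\le cW$.

\begin{lemma}\label{L-exist}
If $Fu=cu$ has a supersolution $W$, then it has a nonnegative solution
$u\in\Sobl^{2,d}(\Rd)$ which lies below every supersolution.
If $\tI W$ is locally bounded, then $u\in\Sobl^{2,p}(\Rd)$ for all $p$.
Moreover, $u$ is the increasing limit of nonnegative functions $u_n\in\Cc(\Rd)$ which
vanish off $B_n$, belong to $\Sob^{2,p}(B_n)$ for all $p$, and satisfy
$Fu_n\ge cu_n$ in $B_n$.
\end{lemma}

\begin{proof}
Write $Fu-cu=Nu+\tI u$, where
$Nu=a^{ij}\partial_{ij}u+H(\cdot,\nabla u)-(\bm\nu+c)u$.
Here $H(x,\cdot)$ is Lipschitz, locally uniformly in $x$, and $H(\cdot,0)$ is
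nonnegative and locally bounded.
Starting from $u_0=0$, solve the local problems
\begin{equation}\label{E-iter}
Nu_n=-\tI u_{n-1}\ \text{ in }B_n\,,\qquad u_n=0\ \text{ off }B_n\,.
\end{equation}
To see that this is possible, for $w\in\Cc^1(\bar B_n)$ let $Tw$ solve
\begin{equation*}
a^{ij}\partial_{ij}(Tw)=(\bm\nu+c)w-H(\cdot,\nabla w)-\tI u_{n-1}
\end{equation*}
with zero boundary values.
By (E4), $T$ is continuous and compact on $\Cc^1(\bar B_n)$, with range in every
$\Sob^{2,p}(B_n)$.
A selector turns $w=\sigma Tw$ into a linear equation whose coefficients and right
side are bounded independently of $w$ and $\sigma\in[0,1]$.
Thus (E4) bounds $w$, and $T$ has a fixed point.

By (E1), applied with a selector for $w'$, we have $w\le w'$ in a ball whenever
$Nw\ge Nw'$ inside it and $w\le w'$ on its boundary.
Since $N0\ge0$, $NW\le-\tI W$, and $\tI$ preserves order, induction gives
$0\le u_{n-1}\le u_n\le W$.
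In particular, $Fu_n-cu_n=\tI(u_n-u_{n-1})\ge0$ in $B_n$.
The limit $u$ of the $u_n$ does not depend on $W$, so it lies below every supersolution.

We have $0\le\tI u_{n-1}\le\tI W\le-NW\in L^d_{\mathrm{loc}}$.
By (E3), applied with selectors, the $u_n$ are eventually bounded in $\Sob^{2,p}(B_R)$
for each $R$. Here $p=d$, or $p\ge d$ is arbitrary if $\tI W$ is locally bounded.
Hence $u_n\to u$ weakly in $\Sob^{2,p}(B_R)$ and strongly in $\Sob^{1,p}(B_R)$,
while $\tI u_n\to\tI u$ in $L^p(B_R)$ by dominated convergence.
Passing to the limit in \eqref{E-iter} gives $Fu=cu$.
\end{proof}

\begin{lemma}\label{L-min}
Let $v\in\Usm$, let $Q\subset\Rd$ be open, and let
$u\in\Cc(\Rd)\cap\Sobl^{2,d}(Q)$ be bounded from below.
\begin{itemize}
\item[\textup{(a)}]
If $u\ge0$ on $\Rd$ and $\Ag_vu\le\alpha u$ in $Q$ for some $\alpha\ge0$, then
$Q\cap\{u=0\}$ is open.
In particular, when $Q=\Rd$, either $u>0$ or $u\equiv0$.
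\item[\textup{(b)}]
If $Q=\{u<0\}$ is bounded and $\Ag_vu\le0$ in $Q$, then $u\ge0$.
\item[\textup{(c)}]
Assume \textup{(H1)}.
If $Q=\{u<0\}$ and $\Ag_vu\le-\delta$ in $Q$ for some $\delta>0$, then $u\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $(\tL_v-\alpha)u\le-\tI u\le0$ in $Q$, so (E2) applies.

(b) Otherwise $u$ attains a negative minimum on a nonempty compact subset of $Q$.
By (a), applied to $u-\min u$, this set is also open, which is impossible.

(c) Choose $M>0$ with $u\ge-M$, and put $\alpha\df\delta/M$.
The equation $\Ag_ve+\alpha=\alpha e$ has the supersolution $1$.
Let $e_n\uparrow e\le1$ be given by Lemma~\ref{L-exist}.
Since $\Ag_v(1-e)=\alpha(1-e)$, part (a) and (H1) force $e\equiv1$.
The function $w\df u+M(1-e_n)$ can be negative only in $Q\cap B_n$.
There $\Ag_ve_n\ge-\alpha$, and so $\Ag_vw\le-\delta+M\alpha=0$.
Thus $w\ge0$ by (b), and we let $n\to\infty$.
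\end{proof}

\begin{corollary}\label{C-zero}
Assume \textup{(H1)}. Let $u\in\Sobl^{2,d}(\Rd)$ satisfy $\inf u=0$ and
$\Ag_vu+\rc_v\le\varrho_*+\alpha u$ for some $v\in\Usm$ and $\alpha\ge0$.
Then $u$ vanishes at a point of $\sB$.
\end{corollary}

\begin{proof}
If not, choose $0<\theta\le\min_\sB u$ with $\alpha\theta\le\epsilon$.
The set $\{u<\theta\}$ lies in $\sB^c$, so $\Ag_vu\le-\epsilon$ on it.
Lemma~\ref{L-min}\,(c) gives $u\ge\theta$, contrary to $\inf u=0$.
\end{proof}

\subsection{From a Foster--Lyapunov inequality to an invariant measure}\label{S3.2}

The next theorem takes the place of linear programming duality.
The function $W$ need not be inf-compact. No tightness argument is required, because
the only weak limit of measures is taken on $\sB$.

\begin{theorem}\label{T-inv}
Assume \textup{(H1)}.
Let $W\in\Sobl^{2,d}(\Rd)$ be bounded from below and satisfy
$\Ag_vW+\rc_v\le\varrho$ for some $v\in\Usm$ and $\varrho\le\varrho_*$.
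Then there is a probability measure $\mu$ with $\mu(\D x)v(\D z\,|\,x)\in\eom$ and
$\mu(\rc_v)\le\varrho$. Consequently $\varrho=\varrho_*$.
\end{theorem}

\begin{proof}
Let $c\df\Ind_\sB$. Add a constant to $W$ so that $W\ge\varrho_*+\epsilon$. Then
\begin{equation*}
(c-\Ag_v)W\ge cW+\rc_v-\varrho_*\ge\epsilon\,.
\end{equation*}
For bounded Borel $g\ge0$, a multiple of $W$ is therefore a supersolution of
$\Ag_vu+g=cu$. Let $Gg$ be the minimal solution from Lemma~\ref{L-exist}.
The iteration \eqref{E-iter} is linear in this case.
By (E1), (E4), and induction, $g\mapsto u_n$ is a positive bounded linear map from
$L^d(B_n)$ to $\Cc(\bar B_n)$.
Hence $g\mapsto Gg(x)$ is an increasing limit of measures, and so is itself a finite
measure. In particular, $G$ extends linearly to all bounded Borel $g$.

Let $\mathcal U$ be the class of $u\in\Sobl^{2,d}(\Rd)$ that are nonnegative outside
a bounded set. For $u\in\mathcal U$ and bounded Borel $g$,
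\begin{equation}\label{E-G}
(c-\Ag_v)u\ge g\quad\Longrightarrow\quad u\ge Gg\,.
\end{equation}
Indeed, $w\df u+Gg^-$ satisfies $(c-\Ag_v)w\ge g^+$.
So $w\ge0$ by Lemma~\ref{L-min}\,(b), and then $w\ge Gg^+$ by minimality.

Taking $u=1$ in \eqref{E-G} gives $Gc\le1$.
For $\delta>0$, the function $w\df Gc+\delta G1$ satisfies
$\Ag_vw=c(w-1)-\delta\le-\delta$ on $\{w<1\}$, so $w\ge1$ by Lemma~\ref{L-min}\,(c).
Letting $\delta\searrow0$ gives $Gc=1$.
Thus $P\phi\df G(c\phi)|_\sB$ is a positive linear operator on $\Cc(\sB)$ with $P1=1$.
Fix $x_0\in\sB$, and let $\gamma$ be a weak limit point of the probability measures
$\phi\mapsto\frac1n\sum_{k<n}P^k\phi(x_0)$ on $\sB$.
Then $\gamma(P\phi)=\gamma(\phi)$ for all $\phi\in\Cc(\sB)$.

Define a finite measure on $\Rd$ by $\mu(g)\df\gamma(Gg)$.
It is nonzero, since $\mu(c)=1$.
For $u\in\mathcal U$ and bounded Borel $g$,
\begin{equation}\label{E-mu}
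\Ag_vu+g\le0\quad\Longrightarrow\quad\mu(g)\le0\,,
\end{equation}
because \eqref{E-G} gives $G(cu)+Gg\le u$, while $\gamma(G(cu))=\gamma(u)$.
For $f\in\Cc_c^2(\Rd)$, the function $\Ag_vf$ is bounded by \eqref{E-lower}, and
\eqref{E-mu} with $(u,g)=\pm(f,-\Ag_vf)$ gives $\mu(\Ag_vf)=0$.
With $(u,g)=\bigl(W,(\rc_v\wedge k)-\varrho\bigr)$ and $k\to\infty$, it gives
$\mu(\rc_v)\le\varrho\,\mu(1)$.
It remains to normalize $\mu$.
\end{proof}

\subsection{The $\alpha$-discounted HJB equation}\label{S3.3}

\begin{theorem}\label{T-disc}
Assume \textup{(H1)} and \textup{(H2)}, and let $\alpha\in(0,1)$. The equation
\begin{equation}\label{E-disc}
\min_{z\in\Act}\,\bigl[\Ag_zV_\alpha+\rc(\cdot,z)\bigr]=\alpha V_\alpha
\end{equation}
has a minimal nonnegative solution $V_\alpha\in\Sobl^{2,d}(\Rd)$, which belongs to
$\Sobl^{2,p}(\Rd)$ for all $p$. Put
\begin{equation*}
m_\alpha\df\inf_\Rd V_\alpha\,,\qquad \varrho_\alpha\df\alpha m_\alpha\,,\qquad
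\varphi_\alpha\df V_\alpha-m_\alpha\,.
\end{equation*}
\begin{itemize}
\item[\textup{(a)}]
We have $0\le\varrho_\alpha\le\varrho_*$ and $\min_\sB\varphi_\alpha=0$.
\item[\textup{(b)}]
If $W\in\Sobl^{2,d}(\Rd)$ is nonnegative and $\Ag_vW+\rc_v\le\varrho_\alpha$ in
$\sB^c$ for some $v\in\Usm$, then
$\varphi_\alpha-W\le\max_\sB\,(\varphi_\alpha-W)^+$ on $\Rd$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{L-exist}, with the supersolution $\Lyap+\kappa_0/\alpha$, provides
$V_\alpha$ and approximations $u_n\uparrow V_\alpha$ which vanish off $B_n$ and satisfy
\begin{equation}\label{E-sub}
\Ag_zu_n(x)\ge\alpha u_n(x)-\rc(x,z)
\quad\text{for a.e.\ }x\in B_n\text{ and all }z\in\Act\,.
\end{equation}

(a) To prove $\varrho_\alpha\le\varrho_*$ we may suppose $m_\alpha>0$.
Take a smooth convex $\chi$ with $\chi=0$ on $(-\infty,m_\alpha/2]$ and $\chi'=1$ on
$[m_\alpha,\infty)$.
Then $\chi(u_n)\in\Sob^{2,2d}(\Rd)$ has compact support in $B_n$.
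By convexity, $\Ag_z\chi(u_n)\ge\chi'(u_n)\Ag_zu_n$ in $B_n$, while
$\Ag_z\chi(u_n)=\tI\chi(u_n)\ge0$ off $B_n$.
Since $0\le\chi'\le1$ and $\rc\ge0$, it follows from \eqref{E-sub} that
\begin{equation*}
\Ag_z\chi(u_n)\ge\alpha\chi'(u_n)u_n-\rc(\cdot,z)\quad\text{on }\Rd\,.
\end{equation*}
Integrate against $\pi\in\eom$, with first marginal $\mu$.
Lemma~\ref{L-test} yields $\alpha\,\mu\bigl(\chi'(u_n)u_n\bigr)\le\pi(\rc)$.
As $\chi'(u_n)u_n\uparrow V_\alpha\ge m_\alpha$, we get $\varrho_\alpha\le\pi(\rc)$,
and hence $\varrho_\alpha\le\varrho_*$.
Corollary~\ref{C-zero} now applies to $\varphi_\alpha$, with a selector for
\eqref{E-disc}.

(b) Let $k\df\max_\sB(\varphi_\alpha-W)^+$ and $w\df W+k+m_\alpha-u_n$.
The set $\{w<0\}$ lies in $B_n\setminus\sB$, and $u_n>m_\alpha$ on it.
By \eqref{E-sub}, $\Ag_vw\le\varrho_\alpha-\alpha u_n\le0$ there.
So $w\ge0$ by Lemma~\ref{L-min}\,(b), and we let $n\to\infty$.
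\end{proof}

\subsection{The ergodic HJB equation}\label{S3.4}

We can now prove \cite[Theorem~3.3]{ACPZ}.
The uniqueness and nonexistence assertions come out in a slightly stronger form, with
an inequality in place of the equation.

\begin{theorem}\label{T-main}
Let Assumptions~\ref{A1.1} and~\ref{A-nm}, \textup{(H1)}, and \textup{(H2)} hold.
\begin{itemize}
\item[\textup{(a)}]
As $\alpha\searrow0$, we have $\alpha V_\alpha\to\varrho_*$ locally uniformly, and
$V_\alpha-V_\alpha(0)\to V$ in $\Cc^{1,r}(\bar B_R)$ for all $r\in(0,1)$ and $R>0$.
The limit $V$ is bounded from below, belongs to $\Sobl^{2,p}(\Rd)$ for all $p>1$,
and satisfies
\begin{equation}\label{E-erg}
\min_{z\in\Act}\,\bigl[\Ag_zV+\rc(\cdot,z)\bigr]=\varrho_*\,.
\end{equation}
\item[\textup{(b)}]
If $W\in\Sobl^{2,d}(\Rd)$ is bounded from below and
$\min_{z\in\Act}[\Ag_zW+\rc(\cdot,z)]\le\varrho$ for some $\varrho\le\varrho_*$,
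then $\varrho=\varrho_*$ and $W-W(0)=V$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: passage to the limit.}
Define
\begin{equation*}
t_\alpha\df\Bigl(1+\max_\sB\varphi_\alpha\Bigr)^{-1}\in(0,1]\,,\qquad
w_\alpha\df t_\alpha\varphi_\alpha\,.
\end{equation*}
By (H2), Theorem~\ref{T-disc}\,(b) applies to $\Lyap$ and $\hat v$, and it gives
$0\le w_\alpha\le1+\Lyap$. We also have
\begin{equation}\label{E-norm}
\min_{z\in\Act}\,\bigl[\Ag_zw_\alpha+t_\alpha\rc(\cdot,z)\bigr]
=t_\alpha\varrho_\alpha+\alpha w_\alpha\,,\qquad
\min_\sB w_\alpha=0\,,\qquad\max_\sB w_\alpha=1-t_\alpha\,.
\end{equation}
Since $\tI(1+\Lyap)$ is locally bounded, (E3), applied with selectors, bounds
$w_\alpha$ in every $\Sob^{2,p}(B_R)$, uniformly in $\alpha$.
So every sequence $\alpha\searrow0$ has a subsequence along which $t_\alpha\to t$,
$\varrho_\alpha\to\lambda\le\varrho_*$, and $w_\alpha\to w\ge0$, weakly in every
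$\Sob^{2,p}(B_R)$ and strongly in every $\Cc^{1,r}(\bar B_R)$.
By dominated convergence, $\tI w_\alpha\to\tI w$ in every $L^p(B_R)$.
Therefore
\begin{equation*}
\min_{z\in\Act}\,\bigl[\Ag_zw+t\rc(\cdot,z)\bigr]=t\lambda\,,\qquad
\min_\sB w=0\,,\qquad\max_\sB w=1-t\,.
\end{equation*}
If $t=0$, then $\Ag_vw=0$ for a selector $v$, and $w$ takes both of the values $0$
and $1$. This contradicts Lemma~\ref{L-min}\,(a).
Hence $t>0$, and along the subsequence $\varphi_\alpha\to\Phi\df w/t\ge0$, where
$\min_z[\Ag_z\Phi+\rc(\cdot,z)]=\lambda$.
Theorem~\ref{T-inv}, applied with a selector, gives $\lambda=\varrho_*$.

\smallskip
\emph{Step 2: uniqueness.}
Let $W$ be as in (b), and let $v$ be a selector for it.
Theorem~\ref{T-inv} gives $\varrho=\varrho_*$.
Add a constant so that $\inf W=0$.
By Corollary~\ref{C-zero}, $W$ vanishes somewhere in $\sB$, and so
$k\df\max_\sB(\Phi-W)\ge0$.
For $\delta>0$, the function $W_\delta\df(1+\delta)W$ satisfies
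\begin{equation*}
\Ag_vW_\delta+\rc_v\le\varrho_*+\delta(\varrho_*-\rc_v)\le\varrho_*-2\delta\epsilon
\quad\text{in }\sB^c\,.
\end{equation*}
Far enough along the subsequence, the right side is less than $\varrho_\alpha$, and
Theorem~\ref{T-disc}\,(b) gives
$\varphi_\alpha-W_\delta\le\max_\sB(\varphi_\alpha-W_\delta)^+$.
Letting $\alpha\searrow0$ along the subsequence, and then $\delta\searrow0$, we obtain
$\Phi-W\le k$ on $\Rd$.
Thus $u\df W+k-\Phi$ is nonnegative and has a zero.
Moreover $\Ag_vu\le0$, since $\Ag_vW\le\varrho_*-\rc_v\le\Ag_v\Phi$.
By Lemma~\ref{L-min}\,(a), $u\equiv0$, so that $W-W(0)=\Phi-\Phi(0)$.

\smallskip
Any other subsequential limit from Step~1 can serve as $W$ in Step~2.
Hence $V\df\Phi-\Phi(0)$ does not depend on the subsequence.
It follows that the whole families
$V_\alpha-V_\alpha(0)=\varphi_\alpha-\varphi_\alpha(0)$ and
$\alpha V_\alpha=\varrho_\alpha+\alpha\varphi_\alpha$ converge as stated in (a).
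Step~2 is then assertion (b).
\end{proof}

\subsubsection{Verification of optimality}

Whether every control that attains the minimum in \eqref{E-erg} is stable is raised as
a question in \cite[Remark~3.6]{ACPZ}.
A partial answer is given in \cite[Theorem~3.8]{ACPZ}, for inf-compact $V$ and a
restricted class of L\'evy measures.
Under (H1) and (H2), neither restriction is needed.

\begin{corollary}
Under the hypotheses of Theorem~\ref{T-main}, let $v\in\Usm$ attain the minimum in
\eqref{E-erg} almost everywhere.
Then $v$ is stable, and some $\pi=\mu(\D x)v(\D z\,|\,x)\in\eom$ satisfies
$\pi(\rc)=\varrho_*$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{T-inv} with $W=V$ and $\varrho=\varrho_*$.
\end{proof}

\section{Concluding remarks}\label{S4}

Each hypothesis has a narrow role.
Condition (H1) enters only through Lemma~\ref{L-min}\,(c), and the bound on
$\nu_x(K-x)$ only through \eqref{E-lower}.
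Condition (H2) supplies a supersolution of \eqref{E-disc} and the majorant $1+\Lyap$
for the functions in \eqref{E-norm}.
The jump term is handled by positivity and dominated convergence, which is why its
roughness does not matter.

The oscillation bound is obtained by compactness, so the proof gives no explicit
constant for it.
We have not revisited the other results of \cite{ACPZ}, such as the finer regularity
of invariant densities, the necessity of the minimum condition for optimality, or
pathwise optimality.

\begin{thebibliography}{99}
\small

\bibitem{ACPZ}
A.~Arapostathis, L.~Caffarelli, G.~Pang, and Y.~Zheng,
\emph{Ergodic control of a class of jump diffusions with finite L\'evy measures and
rough kernels}, SIAM J. Control Optim., 57 (2019), pp.~1516--1540.
Numbering refers to arXiv:1801.07669.

\bibitem{APZ}
A.~Arapostathis, G.~Pang, and Y.~Zheng,
\emph{Ergodic control of diffusions with compound Poisson jumps under a general
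structural hypothesis}, arXiv:1908.01068.

\bibitem{AL}
M.~Arisawa and P.-L.~Lions, \emph{On ergodic stochastic control},
Comm. Partial Differential Equations, 23 (1998), pp.~2187--2217.

\bibitem{BCCI}
G.~Barles, E.~Chasseigne, A.~Ciomaga, and C.~Imbert,
\emph{Large time behavior of periodic viscosity solutions for uniformly elliptic
integro-differential equations}, arXiv:1210.5691.

\bibitem{BK}
A.~Biswas and S.~Khan,
\emph{Existence-uniqueness for nonlinear integro-differential equations with drift in
$\mathbb{R}^d$}, arXiv:2206.13797.

\bibitem{BKR}
V.~I.~Bogachev, N.~V.~Krylov, and M.~R\"ockner,
\emph{On regularity of transition probabilities and invariant measures of singular
diffusions under minimal conditions},
Comm. Partial Differential Equations, 26 (2001), pp.~2037--2080.

\bibitem{GT}
D.~Gilbarg and N.~S.~Trudinger,
\emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed.,
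Springer, Berlin, 1983.

\bibitem{Has}
R.~Z.~Has'minski\u{\i},
\emph{Ergodic properties of recurrent diffusion processes and stabilization of the
solution of the Cauchy problem for parabolic equations},
Theory Probab. Appl., 5 (1960), pp.~179--196.

\bibitem{MR}
J.-L.~Menaldi and M.~Robin,
\emph{On optimal ergodic control of diffusions with jumps}, in Stochastic Analysis,
Control, Optimization and Applications, Birkh\"auser, Boston, 1999, pp.~439--456.

\bibitem{Nev}
J.~Neveu, \emph{Potentiel markovien r\'ecurrent des cha\^{\i}nes de Harris},
Ann. Inst. Fourier (Grenoble), 22 (1972), no.~2, pp.~85--130.

\bibitem{PRS}
S.~Pigola, M.~Rigoli, and A.~G.~Setti,
\emph{A remark on the maximum principle and stochastic completeness},
Proc. Amer. Math. Soc., 131 (2003), pp.~1283--1288.

\end{thebibliography}

\end{document}
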